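# A Short Proof of Corrected Error Bounds for the High Dimensional Ensemble Kalman Filter

Claude

*Autonomous unpublished manuscript*

## Abstract

Wang, Sun and Chen (2025) bounded the one-step and multiple-step mean square errors (MSEs) of the Ensemble Kalman Filter (EnKF) by the estimation error of the Kalman Gain. Their theorems cannot be proved exactly as printed. Scalar examples show that the multiple-step theorem fails for nonlinear models, that one of its constants is too small even for linear models, and that the one-step identity fails for skewed forecasts. This paper corrects the statements and gives short proofs. The one-step identity holds when the estimated gain is independent of the ensemble mean. The multiple-step bound follows from one pathwise inequality for any Lipschitz model, on an event where the gain errors are bounded. Its oracle is the mean-field EnKF, which is the original oracle whenever the forecasts are Gaussian. With a Gaussian initial law, almost surely bounded gains and a fixed horizon, the printed orders are recovered. They hold for all observations in linear models with translation invariant covariance estimators, and with high probability over the observations otherwise.

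## 1 Introduction

Data assimilation corrects the forecasts of a dynamic model with noisy observations. For linear Gaussian models the exact correction is given by the Kalman Filter (Kalman, 1960). The EnKF (Evensen, 1994; Burgers et al., 1998) imitates it in large nonlinear models by estimating the forecast error covariance from simulated states. When the dimension exceeds the ensemble size, the sample covariance has to be regularized, for instance by banding, thresholding or tapering (Bickel and Levina, 2008a,b; Cai et al., 2010). One then wants to know how the error of the estimated gain passes to the assimilated state.

Mandel et al. (2011) and Le Gland et al. (2011) proved large ensemble convergence by running the EnKF alongside independent particles driven by the same noise. Le Gland et al. also showed that the limit generally differs from the Bayesian filter in nonlinear models. Calvello et al. (2024) gave a more concise convergence proof, and Jorgensen et al. (2026) extended the coupling to transport filters. Al-Ghattas and Sanz-Alonso (2024) analyzed a single localized update. For linear Gaussian models, Del Moral et al. (2026) obtained time-uniform estimates from a recursion for the ensemble mean, and Cheng et al. (2026) did so for square-root filters with localization. Wang, Sun and Chen (2025), WSC hereafter, stated one-step and multiple-step MSE bounds for nonlinear models and general covariance estimators in their Theorems 3.1 and 3.2.

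This paper proves corrected forms of those two theorems and shows by counterexample that the printed forms are false. The main correction replaces the oracle of WSC by the mean-field EnKF, which changes nothing for one step or for Gaussian forecasts. The other corrections concern the dependence between the estimated gain and the ensemble. The printed orders are obtained for bounded gains and a fixed horizon, under the conditions of Corollary 3.1.

The coupling used here is that of Mandel et al. and Le Gland et al., and the recursion for the mean in the linear case is of the type used by Del Moral et al. The argument is shorter than theirs because the theorems of WSC leave the gain error as a parameter, whereas those authors also estimate it. I let this error multiply the residuals of the independent particles, whose mean square is nearly constant. The proof then needs no Riccati recursion, no perturbation bound for the gain and no moment bound for the interacting ensemble. No result of WSC is used. Their proofs are in a supplement that I have not seen.

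Section 2 recalls the filter and defines the two oracles. Section 3 states the bounds, Section 4 gives the counterexamples, and Section 5 concludes. The remaining proofs are in the Supplementary Material (SM) at the end.

## 2 Review on the Ensemble Kalman Filter and Its Oracles

The state $x_k\in\mathbb R^p$ and the observation $y_k\in\mathbb R^q$ follow
$$x_k=\mathcal M_k(x_{k-1})+w_k,\qquad y_k=H_kx_k+\varepsilon_k, \tag{2.1}$$
where $x_0\sim N(x_0^a,\Sigma_0^a)$, $w_k\sim N(0,Q_k)$ and $\varepsilon_k\sim N(0,R_k)$ are independent. With fresh independent copies $w_{k,j}$ and $\varepsilon_{k,j}$ of the noises, the EnKF moves its members $j=1,\dots,n$ by
$$x^f_{k,j}=\mathcal M_k(x^a_{k-1,j})+w_{k,j},\qquad x^a_{k,j}=x^f_{k,j}+\hat K_k(y_k+\varepsilon_{k,j}-H_kx^f_{k,j}), \tag{2.2}$$
where $\hat K_k=\hat\Sigma^f_kH_k^T(H_k\hat\Sigma^f_kH_k^T+R_k)^{-1}$. It reports the averages $\hat x^f_k$ and $\hat x^a_k$.

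The estimator $\hat\Sigma_k^f$ may be any function of the ensembles up to the $k$th forecast for which the inverse exists. Call it *translation invariant* if it depends only on the centered members $x^f_{k,j}-\hat x^f_k$. The sample covariance has this property, as do its banded, tapered and thresholded versions.

Given a forecast law with mean $x_k^f$ and covariance $\Sigma_k^f$, put
$$\begin{gathered}r_k=y_k-H_kx^f_k,\qquad \Gamma_k=H_k\Sigma^f_kH_k^T+R_k,\qquad K_k=\Sigma^f_kH_k^T\Gamma_k^{-1},\\ x^a_k=x^f_k+K_kr_k,\qquad \Sigma^a_k=(I-K_kH_k)\Sigma^f_k=(I-K_kH_k)\Sigma_k^f(I-K_kH_k)^T+K_kR_kK_k^T .\end{gathered}\tag{2.3}$$
Note that $\Sigma^a_k\preceq\Sigma^f_k$. An oracle is a choice of these forecast laws.

The *conditional oracle*, used by WSC, takes the law of $x_k$ given $y_{1:k-1}$. The *mean-field oracle*, started at time $t$ from $z^a_t\sim\mu$, takes the law of $z^f_k$ in the recursion
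$$z^f_k=\mathcal M_k(z^a_{k-1})+w_k',\qquad \delta_k=y_k+\varepsilon_k'-H_kz^f_k,\qquad z^a_k=z^f_k+K_k\delta_k, \tag{2.4}$$
where $w_k'$ and $\varepsilon_k'$ are fresh noises. Here $z^a_k$ has mean $x^a_k$ and covariance $\Sigma^a_k$, while $\delta_k$ has mean $r_k$ and covariance $\Gamma_k$.

If $\mu$ is the law of $x_t$ given $y_{1:t}$, the two oracles agree at time $t+1$. If they agree at time $k$ and the forecast law is Gaussian, then $z^a_k\sim N(x^a_k,\Sigma^a_k)$ has the law of $x_k$ given $y_{1:k}$, so they agree at time $k+1$. Hence they coincide whenever the forecasts are Gaussian, and in particular for linear models. WSC themselves compute the oracle in their simulations from an EnKF with 1000 members.

## 3 Convergence of the Ensemble Kalman Filter

Unless stated otherwise, the observations are fixed, and $\mathbb E$ and $\mathbb P$ refer to the simulated variables. Vectors carry the Euclidean norm and matrices the spectral norm. Constants in $O(\cdot)$ do not depend on $n$, $p$ or $q$.

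**Assumption 1.** Every $\mathcal M_k$ is $L$-Lipschitz.

**Assumption 2.** The eigenvalues of $Q_k$ and $R_k$ lie in $[\varepsilon_0,1/\varepsilon_0]$, and $\|\Sigma^a_0\|\le1/\varepsilon_0$.

**Assumption 3.** $\|H_k\|\le C$.

These are the assumptions of WSC. They also allow a Lipschitz bound with a uniform constant for nearby points only, but subdividing a segment shows that this implies Assumption 1.

Write $D_k=\hat K_k-K_k$ and $\Delta_k=\mathbb E\|D_k\|^2$, and define
$$\Omega_k=\mathbb E\|D_kr_k\|^2+n^{-1}\mathbb E\operatorname{tr}(D_k\Gamma_kD_k^T),\qquad U_k^2=\Delta_k\|r_k\|^2+\mathbb E\operatorname{tr}(D_k\Gamma_kD_k^T).$$
Thus $\Omega_k\le U_k^2$. The $\Omega_k$ of WSC has two further trace terms, which cancel because $(I-K_kH_k)\Sigma^f_kH_k^T=K_kR_k$. For the mean-field oracle, also put
$$\tau_k=\mathbb E\|\delta_k\|^2=\|r_k\|^2+\operatorname{tr}\Gamma_k,\qquad \nu_k=\operatorname{var}(\|\delta_k\|^2)/\tau_k .$$
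The next lemma serves only to turn the explicit bounds into orders.

**Lemma 3.1.** *Under Assumptions 1–3, start (2.4) at time $0$ from $N(x_0^a,\Sigma_0^a)$. Then $\|\Sigma^f_k\|$ and $\nu_k$ are bounded by constants depending only on $k,L,C,\varepsilon_0$. For the conditional oracle and fixed $k$, $\operatorname{tr}\Sigma^f_k=O_P(p)$ with respect to the observations.*

### 3.1 One-step assimilation

**Theorem 3.1.** *Suppose Assumptions 2–3 hold and $\Delta_t<\infty$. Let the forecast members at time $t$ be IID from any law with mean $x^f_t$ and covariance $\Sigma^f_t$, such as the conditional law. Then $\mathbb E\|\hat x^f_t-x^f_t\|^2=n^{-1}\operatorname{tr}\Sigma^f_t$, and the following hold.*

*(i) If $\hat K_t$ is independent of $\hat x^f_t$, as it is for a Gaussian law and a translation invariant estimator, then*
$$\mathbb E\|\hat x^a_t-x^a_t\|^2=n^{-1}\operatorname{tr}\Sigma^a_t+\Omega_t. \tag{3.1}$$

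*(ii) Without independence, for every $\kappa>0$,*
$$\Big[\mathbb E\big\{\|\hat x^a_t-x^a_t\|^2\mathbf 1(\|D_t\|\le\kappa)\big\}\Big]^{1/2}\le\Big(\frac{\operatorname{tr}\Sigma^a_t}{n}\Big)^{1/2}+\Delta_t^{1/2}\|r_t\|+\kappa\Big(\frac{C^2\operatorname{tr}\Sigma^f_t+p/\varepsilon_0}{n}\Big)^{1/2}.$$

*(iii) Suppose $\operatorname{tr}\Sigma^f_t=O(p)$. If (i) applies with $\Delta_t=O(1)$, or if $\|D_t\|$ is almost surely bounded by a constant, then*
$$p^{-1}\mathbb E\|\hat x^a_t-x^a_t\|^2=O\big(n^{-1}+p^{-1}\Delta_t\|r_t\|^2\big). \tag{3.2}$$

Formulas (3.1) and (3.2) are the conclusions of Theorem 3.1 of WSC. They state (3.1) for all forecast laws, which Example 2 rules out. By Lemma 3.1, the trace condition in (iii) holds for the conditional oracle when the forecasts are Gaussian, and in probability in general.

### 3.2 Multiple-step assimilation

Fix $t\ge 0$, $h\ge1$ and $\kappa>0$, and let
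$$G=\{\|D_k\|\le\kappa\text{ for }t<k\le t+h\},\qquad A=\max_{t<k\le t+h}\|I-K_kH_k\|.$$
Let $B$ be any constant such that $\|I-\hat K_kH_k\|\le B$ on $G$ for these $k$. The choice $B=A+\kappa C$ is always allowed. Put $C^A_h=\sum_{i=0}^{h-1}(LA)^i$ and $C^B_h=\sum_{i=0}^{h-1}(LB)^i$. Empty sums and maxima are zero.

**Theorem 3.2.** *Suppose Assumptions 1–3 hold and the analysis members at time $t$ are IID from a law $\mu$ with finite fourth moments. For the mean-field oracle started from $\mu$,*
$$\mathbb E\big\{\|\hat x^f_{t+h}-x^f_{t+h}\|^2\mathbf 1_G\big\}\le\Big\{(n^{-1}\operatorname{tr}\Sigma^f_{t+h})^{1/2}+LC^B_{h-1}\max_{t<k<t+h}W_k\Big\}^2, \tag{3.3}$$
$$\mathbb E\big\{\|\hat x^a_{t+h}-x^a_{t+h}\|^2\mathbf 1_G\big\}\le\Big\{(n^{-1}\operatorname{tr}\Sigma^a_{t+h})^{1/2}+C^B_{h}\max_{t<k\le t+h}W_k\Big\}^2, \tag{3.4}$$
*where one may take*

*(i) $W_k=(\Delta_k\tau_k)^{1/2}+\kappa(\nu_k/n)^{1/2}$ in general;*

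*(ii) $W_k=\Omega_k^{1/2}\le U_k$ if the model is linear, $\mu$ is Gaussian and the estimators are translation invariant.*

Theorem 3.2 of WSC asserts (3.3)–(3.4) for the conditional oracle, without $\mathbf 1_G$, with $W_k=U_k$ and with $B=\max_k\mathbb E\|I-\hat K_kH_k\|$. Example 1 shows that the oracle must change, and Example 3 shows that $B$ must change. In case (ii) with bounded gains, $B$ is the only change, and $\Omega_k^{1/2}$ improves on $U_k$.

For unbounded gains, Markov's inequality gives $\mathbb P(G^c)\le\kappa^{-2}\sum_k\Delta_k$. So if the $\Delta_k$ tend to zero and $\kappa\to0$ slowly, the bounds hold on an event of probability tending to one, with $B=A+o(1)$. For bounded gains they give the printed orders.

**Corollary 3.1.** *In Theorem 3.2, let $t$ and $h$ be fixed and let $\mathbb P(G)=1$ for a constant $\kappa$. Suppose $\|\Sigma^f_k\|=O(1)$ and $\nu_k=O(p)$ for $t<k\le t+h$. By Lemma 3.1, this is automatic if $\mu$ is the law of $z^a_t$ in the recursion started from $N(x_0^a,\Sigma_0^a)$ at time $0$. Then*
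$$p^{-1}\mathbb E\|\hat x^f_{t+h}-x^f_{t+h}\|^2=O\Big(n^{-1}+p^{-1}L^2(C^A_{h-1})^2\max_{t<k<t+h}\Delta_k(\|r_k\|^2+q)\Big),$$
$$p^{-1}\mathbb E\|\hat x^a_{t+h}-x^a_{t+h}\|^2=O\Big(n^{-1}+p^{-1}(C^A_{h})^2\max_{t<k\le t+h}\Delta_k(\|r_k\|^2+q)\Big).$$
*In case (ii), the term $q$ can be deleted. In case (i), if $\mu$ depends only on $y_{1:t}$, then for any constant $c>0$ it can be deleted outside a set of observations of probability at most $h(ec/\varepsilon_0)^{q/2}$. The implied constants may depend on $t$, $h$ and $c$.*

With $q$ deleted, these are the orders stated by WSC. The automatic case includes $t=0$, and it includes their conditional start at any fixed $t$ when the forecasts are Gaussian.

*Remark 1.* Bounded gains are easy to arrange. Suppose $\|\Sigma^f_k\|\le b$, and truncate the eigenvalues of a symmetric estimator to $[0,b]$. Then $\hat K_k$ and $K_k$ both have norm at most $bC/\varepsilon_0$. By Weyl's inequality, truncation at most doubles the spectral error of the estimator. Example 4 shows that without some safeguard $\Delta_k$ can be infinite.

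*Remark 2.* The proof of case (i) uses only that the $K_k$ in (2.4) are nonrandom. One may therefore insert the conditional gains of WSC, and read $x_k^a$, $\Sigma_k^a$, $\tau_k$ and $\nu_k$ as moments of the resulting recursion. Suppose $\mathbb P(G)=1$, and let $\beta$ be the distance from $\mathbb Ez^a_{t+h}$ to their analysis state. By the triangle inequality, their root MSE differs from $\beta$ by at most the square root of the right side of (3.4). This nonrandom bias $\beta$ is the term missing from their nonlinear statement.

## 4 Counterexamples

Examples 1–3 have $p=q=1$, start at time $0$ from $x_0\sim N(0,1)$, use the sample variance and satisfy Assumptions 1–3.

**Example 1 (the conditional oracle).** Let $\mathcal M_1(x)=|x|$, $\mathcal M_2(x)=x$, $Q_k=R_k=1$, $H_1=1$ and $H_2=0$. Then
$$x^f_1=\sqrt{2/\pi},\qquad \Sigma^f_1=2-2/\pi>1,\qquad K_1>1/2.$$
As $n\to\infty$, bounded convergence gives $\Delta_1\to0$, and $\Delta_2=0$. So all the bounds of WSC for $h=2$ tend to zero.

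By Theorem 3.1(ii) with $\kappa=1$, $\hat x^a_2=\hat x^f_2$ converges in mean square to $x^f_1+K_1(y_1-x^f_1)$. The conditional oracle is instead
$$x^a_2=x^f_2=\mathbb E(x_1\mid y_1)=\tfrac12\{y_1+\mathbb E(|x_0|\mid y_1)\}\ge y_1/2,$$
since $w_1$ and $\varepsilon_1$ are exchangeable given $(x_0,y_1)$. As $K_1>1/2$, the two values differ for sufficiently negative $y_1$. Both are real analytic in $y_1$, so they differ for almost every $y_1$. For those observations, both MSEs have a positive limit.

**Example 2 (the one-step identity).** Take time $1$ in the same model. Let $s$ be the sample variance and $\xi=\hat x^f_1-x^f_1$. By (S.1) below, the analysis MSE is a quadratic in $r_1$ with linear coefficient
$$2\mathbb E\{D_1(1-\hat K_1)\xi\}=2(1-K_1)\,\mathbb E\{(1-\hat K_1)^2(s-\Sigma^f_1)\xi\}.$$
The variable $n(s-\Sigma^f_1)\xi$ is bounded in $L^2$. Its mean is the third central moment of the forecast law, $m_3=\sqrt{2/\pi}\,(4/\pi-1)$. Hence $n$ times the coefficient tends to $2(1-K_1)^3m_3>0$. The right side of (3.1) has no linear term in $r_1$, so (3.1) fails for large $n$.

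**Example 3 (the constant $B$).** Let $n=2$, $\mathcal M_k(x)=Lx$ with $L\ge2$, $Q_k=L^2$ and $H_k=R_k=1$. The two oracles coincide. Let $g^f_k$ and $g^a_k$ be the differences between the two members. Then
$$1-\hat K_k=\{1+(g^f_k)^2/2\}^{-1},\qquad g^a_k=(1-\hat K_k)g^f_k+\hat K_k(\varepsilon_{k,1}-\varepsilon_{k,2}).$$
Given the past, $g^f_k\sim N(Lg^a_{k-1},2L^2)$, whose density is at most $(2\sqrt\pi L)^{-1}$. Hence $\mathbb E(1-\hat K_k)\le2/L$. Since also $1-K_k\le L^{-2}$, we have $\Delta_k\le3/L$ and $C^A_h\le2$.

Choose observations with $r_k=0$ for $k\ge2$. Averaging (2.2) gives
$$\hat x^a_h-x^a_h=r_1P+N,\qquad P=D_1\prod_{k=2}^hL(1-\hat K_k).$$
Given the centered initial members and noises, $P$ is fixed and $N$ is linear in their independent averages, with mean zero. So the MSE is at least $r_1^2\,\mathbb EP^2$.

Consider the event that $|g^a_0|$, $|g^f_k|$ and $|\varepsilon_{k,1}-\varepsilon_{k,2}|$ are at most $1$ for all $1\le k\le h$. These conditions keep $|g^a_k|\le1$ at each step, so the event has probability at least $(c_1/L)^h$ for an absolute constant $c_1>0$. On it, $1-\hat K_k\ge2/3$ and $|D_1|\ge5/12$. Therefore
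$$\mathbb EP^2\ge c_2^hL^{h-2}$$
for an absolute constant $c_2>0$.

For $h=2$, the printed bound divided by $r_1^2$ tends, as $r_1\to\infty$, to
$$\big\{1+L\max_k\mathbb E(1-\hat K_k)\big\}^2\Delta_1\le27/L.$$
This is below $c_2^2$ for large $L$, so the printed inequality fails. Moreover, for $L>1/c_2$ and $r_1=1$, the MSE diverges as $h\to\infty$. Thus the constant in Corollary 3.1 cannot be uniform over all $n$ and $h$, even when $LA<1$.

**Example 4 (untruncated banding).** Let $p=q=3$ and $H=R=I$. Take $n\ge4$ members from a nondegenerate Gaussian law, and band the sample covariance with bandwidth one. Then $\hat K=I-(I+\hat\Sigma^f)^{-1}$.

The banded all-ones matrix has the eigenvalue $1-\sqrt2<0$. So there is an open cone of positive definite matrices $S$ whose banded version has a negative eigenvalue $-\lambda(S)$. At the sample covariance $\rho S$ we have $\|I-\hat K\|\ge|1-\rho\lambda(S)|^{-1}$, which is not integrable in $\rho$ near $1/\lambda(S)$. The Wishart density is positive and continuous on the cone, so integration in polar coordinates gives $\Delta=\infty$.

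## 5 Discussion

The bounds of WSC describe how a gain error propagates, and once the oracle is corrected this propagation is a scalar linear recursion. The same recursion treats nonlinear and linear models, through two ways of measuring an ensemble.

Some limits remain. The multiple-step MSE bound without $\mathbf 1_G$ assumes bounded gains, and I do not claim that this condition is the weakest possible. As in the theorems of WSC, $\Delta_k$ is a parameter of the bounds. The members are dependent after the first update, so rates for $\Delta_k$ at later times do not follow directly from IID covariance theory, and none are claimed here. Their results on misspecified models are not treated.

## Supplementary Material

### S.1 Proof of Theorem 3.1

Drop the index $t$. Let $\xi=\hat x^f-x^f$, and let $\bar\varepsilon$ be the average perturbation, which is independent of $(D,\xi)$. The forecast identity follows from $\operatorname{var}\xi=\Sigma^f/n$. Averaging (2.2) gives
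$$\hat x^a-x^a=u+Dr+Dv,\qquad u=(I-KH)\xi+K\bar\varepsilon,\qquad v=\bar\varepsilon-H\xi. \tag{S.1}$$
The vectors $u$ and $v$ are centered, with covariances $\Sigma^a/n$ and $\Gamma/n$. They are uncorrelated, because $n\,\mathbb Euv^T=K\Gamma-\Sigma^fH^T=0$.

(i) Here $D$ is independent of $(u,v)$. The three terms of (S.1) are then orthogonal in $L^2$, which gives (3.1).

(ii) Put $D'=D\,\mathbf 1(\|D\|\le\kappa)$. This matrix has $p$ rows and is independent of $\bar\varepsilon$ jointly with $\xi$, so
$$\mathbb E\|D'v\|^2=\mathbb E\|D'H\xi\|^2+n^{-1}\mathbb E\operatorname{tr}(D'RD'^T)\le\kappa^2(C^2\operatorname{tr}\Sigma^f+p/\varepsilon_0)/n .$$
Now apply Minkowski's inequality to (S.1).

(iii) Use (ii) in the bounded case. In the independent case, use (3.1) together with
$$\Omega\le\Delta\|r\|^2+\Delta\,(C^2\operatorname{tr}\Sigma^f+p/\varepsilon_0)/n. \tag{S.2}$$
∎

### S.2 Proof of Theorem 3.2

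For each $j$, run (2.4) from $z^a_{t,j}=x^a_{t,j}$ with the noises $w_{k,j}$ and $\varepsilon_{k,j}$ of the EnKF. These $n$ copies are IID. Subtracting (2.4) from (2.2) gives
$$x^a_{k,j}-z^a_{k,j}=(I-\hat K_kH_k)\{\mathcal M_k(x^a_{k-1,j})-\mathcal M_k(z^a_{k-1,j})\}+D_k\delta_{k,j}. \tag{S.3}$$

Measure a family $a=(a_1,\dots,a_n)$ of vectors by
$$|a|=\Big(n^{-1}\sum_j\|a_j\|^2\Big)^{1/2}\ \text{ in case (i)},\qquad |a|=\Big\|n^{-1}\sum_ja_j\Big\|\ \text{ in case (ii)}.$$
In either case $|\cdot|$ is a seminorm that dominates the norm of the average. Matrices $T$ satisfy $|Ta|\le\|T\|\,|a|$, and $\mathcal M_k$ is $L$-Lipschitz for it. Let $e_k=|x^a_{k,\cdot}-z^a_{k,\cdot}|$. Then $e_t=0$, and on $G$, (S.3) gives
$$e_k\le LB\,e_{k-1}+|D_k\delta_{k,\cdot}|. \tag{S.4}$$

I claim that $|D_k\delta_{k,\cdot}|\mathbf 1_G$ has $L^2$ norm at most $W_k$.

*Case (i).* On $G$,
$$|D_k\delta_{k,\cdot}|\le\|D_k\|\,|\delta_{k,\cdot}|\le\|D_k\|\tau_k^{1/2}+\kappa\,\frac{\big||\delta_{k,\cdot}|^2-\tau_k\big|}{\tau_k^{1/2}} .$$
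The first term has $L^2$ norm $(\Delta_k\tau_k)^{1/2}$. Since $|\delta_{k,\cdot}|^2$ averages $n$ IID variables with mean $\tau_k$, the second has $L^2$ norm $\kappa(\nu_k/n)^{1/2}$.

*Case (ii).* Center (2.2) at the ensemble average. By induction, every $\hat K_k$ is a function of the centered initial members and centered noises. The average $\bar\delta_k$ is an affine function of their averages. A Gaussian sample average is independent of the centered sample, so $D_k$ is independent of $\bar\delta_k$. As $\bar\delta_k$ has mean $r_k$ and covariance $\Gamma_k/n$, we get $\mathbb E\|D_k\bar\delta_k\|^2=\Omega_k$.

This proves the claim. Iterating (S.4) and applying Minkowski's inequality yields
$$\{\mathbb E(e_{t+i}^2\mathbf 1_G)\}^{1/2}\le C^B_i\max_{t<k\le t+i}W_k,\qquad 0\le i\le h.$$
Finally, with bars denoting averages over $j$,
$$\|\hat x^f_k-x^f_k\|\le\|\bar z^f_k-x^f_k\|+Le_{k-1},\qquad\|\hat x^a_k-x^a_k\|\le\|\bar z^a_k-x^a_k\|+e_k .$$
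The first terms on the right have mean squares $\operatorname{tr}\Sigma^f_k/n$ and $\operatorname{tr}\Sigma^a_k/n$. Taking $k=t+h$ gives (3.3) and (3.4). ∎

### S.3 Proofs of Lemma 3.1 and Corollary 3.1

*Proof of Lemma 3.1.* The Gaussian Poincaré inequality states that $\operatorname{var}f(g)\le\mathbb E\|\nabla f(g)\|^2$ for a standard Gaussian vector $g$ and a locally Lipschitz, square integrable $f$ (see Boucheron et al., 2013, Section 3.7).

Say that a random vector *has constant* $\lambda$ if it is a $\lambda$-Lipschitz function of a standard Gaussian vector. Then $z^a_0$ has constant $\varepsilon_0^{-1/2}$. If $z^a_{k-1}$ has constant $\lambda$, then $z^f_k$ has constant $\lambda_1=L\lambda+\varepsilon_0^{-1/2}$, and $\delta_k$ has constant $\lambda_2=C\lambda_1+\varepsilon_0^{-1/2}$.

Applied to linear functionals of $z^f_k$, the inequality gives $\|\Sigma^f_k\|\le\lambda_1^2$. Applied to $\|\delta_k\|^2$, it gives $\nu_k\le4\lambda_2^2$. Also $\|K_k\|\le\lambda_1^2C/\varepsilon_0$, so $z^a_k$ has constant $\lambda_1+\lambda_1^2\lambda_2C/\varepsilon_0$. This completes the induction.

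If all $H_k$ are replaced by zero, $z^f_k$ has the unconditional law of $x_k$. Hence $\operatorname{tr}\operatorname{var}(x_k)=O(p)$. This trace bounds the mean of $\operatorname{tr}\operatorname{var}(x_k\mid y_{1:k-1})$ over the observations, and Markov's inequality finishes the proof. ∎

*Proof of Corollary 3.1.* We have
$$\operatorname{tr}\Sigma^a_k\le\operatorname{tr}\Sigma^f_k=O(p),\qquad \operatorname{tr}\Gamma_k=O(q),\qquad \|K_k\|=O(1).$$
Thus $B=A+\kappa C=O(1)$. For fixed $i\ge1$ it follows that $C^B_i=O(1)$, while $C^A_i\ge1$. Now insert
$$W_k^2=O\{\Delta_k(\|r_k\|^2+q)+p/n\}$$
in (3.3)–(3.4). In case (ii), use (S.2) and $\Delta_k\le\kappa^2$ instead, which removes $q$.

For the last claim, let the observations be random. The forecast $x^f_k$ depends only on $y_{1:k-1}$. Given these and $x_k$, the vector $r_k$ is Gaussian with covariance $R_k$, so its density is at most $(2\pi\varepsilon_0)^{-q/2}$. Therefore
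$$\mathbb P(\|r_k\|^2\le cq)\le e^{q/2}\,\mathbb Ee^{-\|r_k\|^2/(2c)}\le(ec/\varepsilon_0)^{q/2}.$$
Outside these $h$ events, $q\le\|r_k\|^2/c$ for every $t<k\le t+h$. ∎
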